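# The price of linearity in worst-case mean estimation with heavy-tailed populations and higher-moment losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted averages are the standard estimators for data collected at random from an arbitrary fixed population. Chen, Valiant and Valiant asked how much these *semilinear* estimators can lose against unrestricted ones. We determine the growth exponent of this loss, under squared error, for every $\ell_q$ constraint on the population. For $n$ values with bounded $q$-th moment, $1\le q\le2$, the largest ratio of root mean squared errors over all sampling designs is
$$n^{\min\{1-1/q,\;1/q-1/2\}+o(1)}.$$
The ratio is bounded at $q=1$ and at $q=2$. At $q=4/3$, however, the mean squared error of the best weighted average can be $n^{1/2-o(1)}$ times the optimum. For $q\ge2$, which includes bounded data, and $L_p$ error with $2\le p<\infty$, the largest ratio has exact order $n^{1/2-1/p}$. Both separations hold when the target is the population mean.

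**Key words**: *Worst-case estimation; Sampling designs; Semilinear estimators; Minimax risk; Heavy tails*

## 1. Introduction

In surveys, audits and model evaluation, the mechanism that collects the data is often better understood than the data themselves. Chen, Valiant and Valiant [1] model this situation by a fixed population $x\in\mathbb R^n$ and a known distribution $P$ on pairs $(A,B)$ of subsets of $[n]$. The values $x_A$ are observed, and the mean over $B$ is to be estimated. The error of an estimator $f$ is
$$
\sup_{\|x\|_q\le1}\Big(\mathbb E_{(A,B)\sim P}\Big|f(A,B,x_A)-\frac1{|B|}\sum_{i\in B}x_i\Big|^p\Big)^{1/p},\tag{1}
$$
where $q$ describes the tails of the population and $p$ the loss. The setting of [1] is $p=2$, $q=\infty$.

Most estimators in use, including that of Horvitz and Thompson [2], are *semilinear*: they are weighted sums whose weights depend on $(A,B)$ but not on the values. A semilinear estimator within a factor $\pi/2$ of the best one in mean squared error can be computed in polynomial time [1]. Brown-Cohen [3] gives faster algorithms and also treats $q=2$. The value of these algorithms depends on the cost of restricting to semilinear estimators. Determining this cost is posed as an open question in [1, Section 1.3], where $\ell_1$ and $\ell_2$ constraints are also proposed for study. For bounded values, [1] reports a gap of $1.004$ and conjectures that the gap is at most a small constant.

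Classical results suggest that linearity should be cheap on any symmetric convex class. With a fixed design, linear estimators of linear functionals are optimal without noise [4] and nearly optimal with Gaussian noise [5]. Large gaps in that theory require nonconvex classes [6]. For random designs, minimax properties of linear estimators are known under simple random sampling [7] and among unbiased estimators [8]. In the other direction, truncation and medians improve on the sample mean for independent heavy-tailed observations [9], [10], and medians improve on averages of randomized digital nets [11]. None of these results determines how far the *best* weights can be from optimal under an *arbitrary* design.

In this paper, we determine the exponent of that gap for squared error and every $q$, and for every $p\ge2$ when $q\ge2$. The main construction is a design for heavy-tailed populations. It combines cluster samples at many scales with pilot samples that are of little use to any semilinear estimator. A nonlinear estimator uses the pilots to decide through which cluster sample each unit should be counted. At $q=4/3$ the resulting exponent is $1/4$, which is optimal. Independent sampling gives at most $1/8$.

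Section 2 fixes the model and Section 3 proves the upper bounds. Sections 4 and 5 construct extremal designs without and with heavy tails. Section 6 collects the exponents, and Section 7 concludes. Three auxiliary facts are proved in the Appendix.

## 2. Worst-case estimation with randomly collected data

Throughout, $2\le p<\infty$ and $1\le q\le\infty$, and $\mathbb B_q$ is the unit ball of $\ell_q^n$. The set $B$ is nonempty and $b=\mathbf 1_B/|B|$. A semilinear estimator is $a\cdot x$, where $a=a(A,B)$ is supported on $A$.

Let $R_{p,q}(P)$ be the infimum of (1) over all estimators, and let $L_{p,q}(P)$ be the infimum over semilinear ones. The *price of linearity* $\Gamma_{p,q}(n)$ is the smallest number such that
$$
L_{p,q}(P)\le\Gamma_{p,q}(n)\,R_{p,q}(P)\quad\text{for every design }P\text{ on }n\text{ units}.\tag{2}
$$

We use three elementary observations.

First, both risks scale linearly with the radius of the ball and with the target. Their ratio is therefore unchanged if the constraint is written as $n^{-1}\sum_i|x_i|^q\le1$, or if the population total replaces the population mean.

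Second, the error of a semilinear estimator is $r\cdot x$, where $r=b-a$ is its *residual*. For every realization of the design,
$$
r\cdot h=b\cdot h\quad\text{whenever } h\text{ vanishes on }A.\tag{3}
$$

Third, an estimator may use the random seed that generated $(A,B)$. Taking its conditional expectation given $(A,B)$ removes the seed and, by Jensen's inequality, does not increase (1).

## 3. Upper bounds on the price of linearity

The first bound combines Gaussian sign rounding, as used in [12] and [1], with the change of density of Lewis [13].

***Theorem 1***. For $q\ge2$,
$$
\Gamma_{p,q}(n)\le\sqrt{\pi/2}\;n^{1/2-1/p}.\tag{4}
$$

**Proof**. Call a positive semidefinite matrix $V$ *admissible* if $(\sqrt{V_{ii}})_i\in\mathbb B_q$. For such a matrix, put
$$
\sigma_V^2(A,B)=\min_{\operatorname{supp}a\subseteq A}(b-a)^TV(b-a).
$$
Draw $g\sim N(0,V)$ and set $x_i=\sqrt{V_{ii}}\operatorname{sign}(g_i)$, so that $x\in\mathbb B_q$.

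Fix $(A,B)$, take a minimizing $a$, and let $\zeta=(b-a)\cdot g$. By the normal equations, $\zeta$ is uncorrelated with $g_A$. Hence it is independent of $x_A$, and $\mathbb E_g[(b\cdot g)\zeta]=\mathbb E_g\zeta^2=\sigma_V^2$. Regressing $\zeta$ on $g_i$ gives $\mathbb E_g[x_i\zeta]=\sqrt{2/\pi}\,\mathbb E_g[g_i\zeta]$. Every estimator $f$ therefore satisfies
$$
\mathbb E_g\big[(b\cdot x-f(A,B,x_A))\zeta\big]=\sqrt{2/\pi}\,\sigma_V^2 .
$$
By Cauchy–Schwarz and $p\ge2$, we get $\mathbb E_g|b\cdot x-f|^p\ge(2/\pi)^{p/2}\sigma_V^p$. Averaging over the design yields
$$
\mathbb E_P\,\sigma_V^p\le(\pi/2)^{p/2}R_{p,q}(P)^p.\tag{5}
$$

Now let $\nu$ range over the probability measures on $\mathbb B_q$, a weakly compact convex set. The function $\int\mathbb E_P|(b-a)\cdot x|^p\,d\nu(x)$ is continuous, affine in $\nu$, and convex in the finitely many weights. Sion's minimax theorem [14] gives
$$
L_{p,q}(P)^p=\sup_\nu\;\mathbb E_P\inf_{\operatorname{supp}a\subseteq A}\int|(b-a)\cdot x|^p\,d\nu(x).\tag{6}
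$$
By Appendix A1, for every $\nu$ there is an admissible $V$ such that
$$
\int|u\cdot x|^p\,d\nu(x)\le n^{p/2-1}(u^TVu)^{p/2}\qquad\text{for all }u\in\mathbb R^n.\tag{7}
$$
Substituting (7) into (6) and applying (5) proves (4). ∎

For $p=2$ this is a constant bound, as conjectured in [1] for bounded values. It serves as an endpoint for the heavy-tailed range.

***Lemma 1***. For $1\le q\le2$,
$$
\Gamma_{p,q}(n)\le\min\big\{n^{1-1/q},\ \sqrt{\pi/2}\;n^{1/q-1/p}\big\}.\tag{8}
$$

**Proof**. Take $q=1$ first. By convexity, the weights $a_i=b_i\mathbf 1\{i\in A\}$ have their largest error at a signed coordinate vector. That error is
$$
\max_i\big(\mathbb E\,b_i^p\,\mathbf 1\{i\notin A\}\big)^{1/p}.
$$
No estimator does better. Indeed, the populations $\pm e_i$ give the same observations when $i\notin A$, and $|y-b_i|^p+|y+b_i|^p\ge2b_i^p$ for every $y$. Thus $L_{p,1}=R_{p,1}$.

The inclusions $\mathbb B_1\subseteq\mathbb B_q\subseteq n^{1-1/q}\mathbb B_1$ now give
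$$L_{p,q}\le n^{1-1/q}R_{p,1}\le n^{1-1/q}R_{p,q}.$$
Likewise, $\mathbb B_q\subseteq\mathbb B_2\subseteq n^{1/q-1/2}\mathbb B_q$ gives $L_{p,q}\le L_{p,2}$ and $R_{p,2}\le n^{1/q-1/2}R_{p,q}$. Theorem 1 then gives the second bound. ∎

## 4. Extremal designs without heavy tails

The design in this section omits a random affine subspace. The omitted values shift several Fourier coefficients by the same amount, and a median recovers this shift. Medians are used against aliasing in a related way in [11] and [15].

***Theorem 2***. There is $c_p>0$ such that, for all $q\ge2$ and all $n$,
$$
\Gamma_{p,q}(n)\ge c_p\,n^{1/2-1/p}.\tag{9}
$$
The bound is attained with $B=[n]$.

**Proof**. Put $k=\lceil p\rceil$. Adding units that are always observed changes neither risk for the total on $\mathbb B_q$. After adjusting $c_p$, we may therefore assume that $n=2^N$ with $N\ge k$. We estimate the mean over $n^{1/q}\mathbb B_q$. This class contains all sign vectors, and its members satisfy $n^{-1}\sum_ix_i^2\le1$.

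Identify the units with $\mathbb F_2^N$. Write $\chi_\xi(y)=(-1)^{\xi\cdot y}$ and $\hat x(\xi)=n^{-1}\sum_yx(y)\chi_\xi(y)$, so that the target is $\hat x(0)$. Draw a uniformly random linearly independent tuple $(\xi_1,\dots,\xi_k)$, with span $\Xi$, and an independent uniform point $u$. The sample $A$ is the complement of
$$
H=\{y:\chi_\xi(y+u)=1\text{ for all }\xi\in\Xi\},\qquad \mathbf 1_H=2^{-k}\sum_{\xi\in\Xi}\chi_\xi(u)\chi_\xi .
$$

*Semilinear estimators.* By (3), $r\cdot\mathbf 1_H=2^{-k}$, that is,
$$\sum_{\xi\in\Xi}\chi_\xi(u)\,(r\cdot\chi_\xi)=1.$$
In every realization, some character therefore has error at least $2^{-k}$. There are $n$ characters, so some fixed $\xi$ satisfies
$$
\Pr\big(|r\cdot\chi_\xi|\ge2^{-k}\big)\ge1/n.\tag{10}
$$
The semilinear risk is thus at least $2^{-k}n^{-1/p}$.

*A nonlinear estimator.* For $\xi\in\Xi$, the sample determines
$$
o(\xi)=\frac1n\sum_{y\in A}x(y)\chi_\xi(y+u)=\chi_\xi(u)\hat x(\xi)-\frac1n\sum_{y\in H}x(y).
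$$
Let $\hat\theta=o(0)-\operatorname{median}_{\xi\in\Xi\setminus\{0\}}o(\xi)$. The unobserved sum cancels, and
$$
\hat x(0)-\hat\theta=\operatorname{median}_{\xi\in\Xi\setminus\{0\}}\chi_\xi(u)\hat x(\xi).
$$

Suppose the absolute error exceeds $\lambda$. Then at least $2^{k-1}$ nonzero elements of $\Xi$ belong to $\Omega_\lambda=\{\xi:|\hat x(\xi)|>\lambda\}$. A proper subspace of $\Xi$ has fewer nonzero elements than that, so $\Omega_\lambda$ contains a basis of $\Xi$.

Parseval's identity gives $|\Omega_\lambda|\le\lambda^{-2}$. The ordered bases of $\Xi$ are obtained from $(\xi_1,\dots,\xi_k)$ by at most $2^{k^2}$ invertible matrices. For each fixed matrix, the resulting basis is uniform on the linearly independent $k$-tuples, of which there are at least $(n/2)^k$. Hence
$$
\Pr\big(|\hat\theta-\hat x(0)|>\lambda\big)\le\Big(\frac{2^{k+1}}{n\lambda^2}\Big)^k.\tag{11}
$$
Integrating (11) and using $k\ge p$ gives $\mathbb E|\hat\theta-\hat x(0)|^p\le2\,(2^{k+1}/n)^{p/2}$. The unrestricted risk is therefore $O_p(n^{-1/2})$, which proves (9). ∎

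***Remark***. Inequalities (10) and (11) hold for every fixed $k$, so they also separate confidence intervals for bounded data. At failure probability $1/(2n)$, a fixed-width interval centered at a semilinear estimator needs half-width at least $2^{-k}$. Centered at $\hat\theta$, half-width $O_k(n^{-1/2+1/(2k)})$ suffices.

## 5. Extremal designs with heavy tails

We now use several cluster samples at once, as in multiple frame surveys [16]. The estimator splits the values into dyadic levels, a device familiar from streaming algorithms [17]. It assigns units to clusters by a peeling procedure of the kind used in multiple-choice hashing [18]. The pilot samples are zero sets of tabulation hash functions with derived characters [19], summed over the integers.

***Theorem 3***. Let $1<q<2$, and put
$$
\beta=\frac{1-1/q}{1-1/p}\in(0,1),\qquad\gamma=\min\Big\{1-\frac1q,\ \frac{1-\beta}2\Big\}.
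$$
For every $\varepsilon>0$ and all sufficiently large $n$,
$$
\Gamma_{p,q}(n)\ge n^{\gamma-\varepsilon}.\tag{12}
$$
The bound is attained with $B=[n]$.

**Proof**. We estimate the total $\theta=\sum_ix_i$ over $\mathbb B_q$. Fix an integer $D>\max\{2,4/\varepsilon\}$. The constants $c,C>0$ depend only on $p,q,D$, and $n$ is large in terms of these. Set
$$
d=D^2,\qquad \tau=\lceil n^{2/D}\rceil,\qquad \kappa=(2d)!\,\lceil\log^2n\rceil^{2d}+1,
$$
$$
J=\lfloor\log_2n\rfloor,\qquad F=D(J+1),\qquad m_j=2^{j+1},\qquad\rho_j=F^{-2}m_j^{-\beta}\quad(0\le j\le J).
$$
Note that $n<m_J\le2n$.

**Step 1: the design.** Two ingredients are needed.

*Frames* (Appendix A2). For each $j$ there are fixed maps $\phi_{j1},\dots,\phi_{jD}:[n]\to[m_j]$ with the following property. For every integer $0\le s\le m_j/\tau$ and all sets $T_1,\dots,T_D\subseteq[m_j]$ of size at most $s$,
$$
\#\{i:\phi_{j\ell}(i)\in T_\ell\text{ for every }\ell\}\le(D+1)s.\tag{13}
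$$
We call $(j,\ell)$ a *frame* and the sets $\phi_{j\ell}^{-1}(v)$ its *clusters*. There are $F$ frames.

*Pilots* (Appendix A3). There are $K\le4d\,n^{1/d}$ fixed sets $E_\alpha\subseteq[n]$ such that, for independent uniform signs $\epsilon_\alpha$,
$$
\psi=\sum_{\alpha=1}^K\epsilon_\alpha\mathbf 1_{E_\alpha}\quad\text{satisfies}\quad\mathbb E\,\psi(i)^2=2d\ \text{ for every }i.\tag{14}
$$
Moreover, for every fixed set $S$ with $|S|\ge\kappa$,
$$
\Pr(\psi\text{ has no zero in }S)\le\exp(-4^{-d}\log^2n).\tag{15}
$$

Draw independent copies $\psi_1,\dots,\psi_D$ of $\psi$, and let $Z_t=\{i:\psi_t(i)=0\}$. Independently of these and of one another, draw $w_{j\ell v}\sim\mathrm{Bernoulli}(\rho_j)$ for all frames $(j,\ell)$ and all $v\in[m_j]$. Write $W_{j\ell}(i)=w_{j,\ell,\phi_{j\ell}(i)}$. The sample is
$$
A=Z_1\cup\dots\cup Z_D\cup\{i:W_{j\ell}(i)=1\text{ for some }(j,\ell)\}.\tag{16}
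$$

**Step 2: every semilinear estimator has large error.** Consider a semilinear estimator with residual $r$ and worst-case error $L$. The random vector
$$
h(i)=\prod_{t=1}^D\psi_t(i)^2\prod_{(j,\ell)}\big(1-W_{j\ell}(i)\big)
$$
vanishes on $A$. The selection probabilities of the $F$ frames sum to at most $1/F$. By (3), (14) and independence,
$$
\mathbb E[r\cdot h]=\mathbb E\sum_ih(i)=n\,(2d)^D\prod_{(j,\ell)}(1-\rho_j)\ge n/2.\tag{17}
$$

To bound the same expectation from above, we expand $h$ in fixed populations. By (14), $\prod_t\psi_t^2$ is a sum of $K^{2D}$ terms $\pm\mathbf 1_E$, with fixed sets $E$ and random signs.

For a set $\Lambda$ of frames, let $\mathcal Y_\Lambda$ be the common refinement of their partitions, with $\mathcal Y_\emptyset=\{[n]\}$. It has at most $m_\Lambda=\prod_{(j,\ell)\in\Lambda}m_j$ cells. On a cell $Y$, the product $\prod_{(j,\ell)\in\Lambda}W_{j\ell}$ equals a single Bernoulli variable $w_{\Lambda,Y}$, whose mean is $\rho_\Lambda=\prod_{(j,\ell)\in\Lambda}\rho_j$. Therefore
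$$
|r\cdot h|\le\sum_E\sum_\Lambda\sum_{Y\in\mathcal Y_\Lambda}w_{\Lambda,Y}\,|r\cdot\mathbf 1_{E\cap Y}|.
$$

Each $\mathbf 1_{E\cap Y}$ is a fixed vector of $\ell_q$ norm at most $|Y|^{1/q}$. Hölder's inequality, applied once to the expectation and once to the sum over cells, gives
$$
\mathbb E\big[w_{\Lambda,Y}|r\cdot\mathbf 1_{E\cap Y}|\big]\le\rho_\Lambda^{1-1/p}L\,|Y|^{1/q},\qquad\sum_{Y\in\mathcal Y_\Lambda}|Y|^{1/q}\le m_\Lambda^{1-1/q}n^{1/q}.
$$
No independence between $r$ and $w_{\Lambda,Y}$ is used here. By the choice of $\beta$,
$$\rho_j^{1-1/p}m_j^{1-1/q}=F^{-2(1-1/p)}\le1/F.$$
Summing over $E$ and $\Lambda$ yields
$$
\mathbb E|r\cdot h|\le K^{2D}L\,n^{1/q}(1+1/F)^F\le C\,L\,n^{1/q+2/D}.
$$
Together with (17), this proves
$$
L\ge c\,n^{1-1/q-2/D}.\tag{18}
$$

**Step 3: a nonlinear estimator.** Fix $x\in\mathbb B_q$ and partition the units into levels
$$
S_j=\{i:2^{-j-1}<|x_i|^q\le2^{-j}\}\quad(j<J),\qquad S_J=\{i:|x_i|^q\le2^{-J}\}.
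$$
For every $j\le J$,
$$
|S_j|\le m_j,\qquad|x_i|\le(2/m_j)^{1/q}\ \text{ for }i\in S_j.\tag{19}
$$
Level $j$ is counted through the frames $(j,1),\dots,(j,D)$. The pilots select a frame for each unit so that no cluster receives many units of that level.

---

**Algorithm 1.** Pilot-guided estimation of the total

1. For each level $j$, start with $U_1=[n]$ and repeat the following for $t=1,\dots,D$.

   (a) For each $\ell$, find the *crowded* clusters
   $$T_{t\ell}=\{v:|S_j\cap U_t\cap Z_t\cap\phi_{j\ell}^{-1}(v)|\ge\tau\}.$$

   (b) Let $U_{t+1}$ consist of the $i\in U_t$ with $\phi_{j\ell}(i)\in T_{t\ell}$ for every $\ell$.

   (c) For $i\in U_t\setminus U_{t+1}$, let $\ell_j(i)$ be the smallest $\ell$ with $\phi_{j\ell}(i)\notin T_{t\ell}$.

2. Output
$$
\hat\theta=\sum_{j=0}^J\frac1{\rho_j}\sum_{i\in S_j}x_i\,W_{j,\ell_j(i)}(i).
$$

---

The first stage reads $x$ only on the pilots. In the second stage, only sampled units contribute, and their values and levels are known. Thus $\hat\theta$ depends on $x$ only through $x_A$.

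Every unit receives an assignment. Indeed, $|T_{t\ell}|\le\lfloor|S_j\cap U_t|/\tau\rfloor\le m_j/\tau$, so (13) gives $|U_{t+1}|\le(D+1)|U_t|/\tau$. Since $\tau^D\ge n^2$,
$$
|U_{D+1}|\le(D+1)^D/n<1.
$$

**Step 4: the error of the nonlinear estimator.** Fix $j,\ell,v,t$ and condition on $Z_1,\dots,Z_{t-1}$. The set $S_j\cap U_t\cap\phi_{j\ell}^{-1}(v)$ is then fixed, while $Z_t$ keeps its original law. If this set has at least $\tau\kappa$ elements, it contains $\tau$ disjoint subsets of size $\kappa$. By (15), $Z_t$ meets all of them, and so $v$ is declared crowded, except with probability at most $\tau\exp(-4^{-d}\log^2n)$.

Let $\mathcal E$ be the event that this exception occurs for no $(j,\ell,v,t)$. It depends only on the pilots, and
$$
\Pr(\mathcal E^c)\le2nDF\tau\exp(-4^{-d}\log^2n).\tag{20}
$$

Let $z_{j\ell v}$ be the sum of the $x_i$ over the units $i\in S_j$ with $\ell_j(i)=\ell$ and $\phi_{j\ell}(i)=v$. On $\mathcal E$, each round assigns fewer than $\tau\kappa$ such units to a given cluster. By (19),
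$$
|z_{j\ell v}|\le D\tau\kappa\,(2/m_j)^{1/q}\quad\text{on }\mathcal E.\tag{21}
$$
The error is
$$
\hat\theta-\theta=\sum_{j=0}^J\Delta_j,\qquad\Delta_j=\sum_{\ell,v}\Big(\frac{w_{j\ell v}}{\rho_j}-1\Big)z_{j\ell v}.
$$

Given the pilots, $\Delta_j$ is a sum of $Dm_j$ independent centered variables. Rosenthal's inequality [20] states that independent centered variables $X_\iota$ satisfy
$$
\Big\|\sum_\iota X_\iota\Big\|_{L_p}\le C_p\Big[\Big(\sum_\iota\mathbb EX_\iota^2\Big)^{1/2}+\Big(\sum_\iota\mathbb E|X_\iota|^p\Big)^{1/p}\Big].
$$
For $w\sim\mathrm{Bernoulli}(\rho)$ and $s\ge1$ we have $\mathbb E|w/\rho-1|^s\le2\rho^{1-s}$. By (21), on $\mathcal E$ the conditional $L_p$ norm of $\Delta_j$ is at most
$$
C\tau\kappa\,m_j^{-1/q}\rho_j^{-1}\big[(m_j\rho_j)^{1/2}+(m_j\rho_j)^{1/p}\big]\le C\tau\kappa F^2\,m_j^{(1+\beta)/2-1/q}.
$$
The last step uses $m_j\rho_j\le m_j^{1-\beta}$, $m_j^{1-\beta}\ge1$ and $p\ge2$.

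Outside $\mathcal E$, we use $|\hat\theta-\theta|\le n/\rho_J\le2n^2F^2$. By (20), this event contributes $o(1)$ to the $L_p$ norm, uniformly in $x$. Summing over the levels gives
$$
\sup_{x\in\mathbb B_q}\|\hat\theta-\theta\|_{L_p}\le(\log n)^C\,n^{2/D+\max\{0,\,(1+\beta)/2-1/q\}}.\tag{22}
$$

Comparing (18) with (22), we obtain $\Gamma_{p,q}(n)\ge c\,(\log n)^{-C}n^{\gamma-4/D}$. Since $4/D<\varepsilon$, this proves (12). ∎

## 6. Exact exponents

***Theorem 4***. For every $1\le q\le2$,
$$
\lim_{n\to\infty}\frac{\log\Gamma_{2,q}(n)}{\log n}=\min\Big\{1-\frac1q,\ \frac1q-\frac12\Big\}.\tag{23}
$$
For general $p$, the corresponding limit is $1-1/q$ whenever $1\le q\le q_p:=(3p-2)/(2p-1)$. Moreover, $\Gamma_{p,q}(n)$ is bounded in $n$ if and only if $q=1$, or $p=2$ and $q\ge2$.

**Proof**. We always have $\Gamma_{p,q}\ge1$, so the endpoints $q=1$ and $q=2$ in (23) follow from Lemma 1. For $p=2$ and $1<q<2$, we have $(1-\beta)/2=1/q-1/2$. Thus Theorem 3 matches Lemma 1.

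For general $p$, the inequality $(1-\beta)/2\ge1-1/q$ is equivalent to $q\le q_p$. In that range Theorem 3 matches the first bound in (8).

Boundedness in the stated cases follows from Theorem 1 and Lemma 1. In every other case, Theorem 2 or Theorem 3 gives a positive exponent. ∎

**Table 1.** The price of linearity for $2\le p<\infty$.

| Population | Loss | $\Gamma_{p,q}(n)$ |
|---|---|---|
| $q=1$ | $p\ge2$ | $1$ |
| $1<q\le q_p$ | $p\ge2$ | $n^{1-1/q+o(1)}$ |
| $4/3\le q<2$ | $p=2$ | $n^{1/q-1/2+o(1)}$ |
| $2\le q\le\infty$ | $p\ge2$ | $\Theta_p(n^{1/2-1/p})$ |
| $q_p<q<2$ | $p>2$ | between $n^{(1-\beta)/2-o(1)}$ and $O(n^{\min\{1-1/q,\,1/q-1/p\}})$ |

***Remark***. The classical advantage of truncation under independent sampling does not reach (23). Let $p=2$ and $1<q<2$, and include each unit independently with probability $\rho\in[1/n,1/2]$.

A fixed set $S$ of $\lfloor1/\rho\rfloor$ units is missed with probability at least $1/4$. The populations $\pm|S|^{-1/q}\mathbf 1_S$ therefore force every estimator of the total to have error at least $\frac14\rho^{-(1-1/q)}$. The Horvitz–Thompson estimator has error at most $\rho^{-1/2}$, and the zero estimator has error at most $n^{1-1/q}$. The ratio of the two risks is thus at most
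$$
4\min\big\{\rho^{-(1/q-1/2)},\,(n\rho)^{1-1/q}\big\}\le4\,n^{(2/q-1)(1-1/q)},
$$
by a geometric mean with weights $2-2/q$ and $2/q-1$. This exponent is strictly smaller than (23) for every $1<q<2$.

## 7. Conclusion

We have determined the growth exponent of the gap between semilinear and unrestricted estimators under squared error, for every $\ell_q$ constraint. The gap is bounded for $q=1$ and for $q\ge2$, and it is polynomial in between. Its peak, at $q=4/3$, is a factor $n^{1/2+o(1)}$ in mean squared error. For bounded data, every loss exponent $p>2$ also produces a polynomial gap, of exact order $n^{1/2-1/p}$. Convexity and symmetry of the population class therefore do not justify linear estimation under a random design.

Two refinements are not settled here. The $n^{o(1)}$ factor in Theorem 3 is not determined, and the exponents in the last row of Table 1 do not match.

## Appendix

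### A1. Change of density

We prove (7) by the argument of Lewis [13]. Let $X$ be the linear span of the support of $\nu$, and let $k\le n$ be its dimension. If $k=0$, take $V=0$.

Otherwise, maximize $\det M$ over positive semidefinite operators $M$ on $X$ subject to $\int(x^TMx)^{p/2}d\nu\le1$. The feasible set is compact, because the constraint bounds $\operatorname{tr}(M\int xx^Td\nu)$ and $\int xx^Td\nu$ is positive definite on $X$. A maximizer is positive definite and makes the constraint an equality. Put
$$
\omega(x)=(x^TMx)^{p/2-1},\qquad V=\int\omega(x)\,xx^T\,d\nu(x).
$$

The Lagrange condition is $M^{-1}=\lambda V$ on $X$. Multiplying by $M$ and taking traces gives $\lambda=k$. By Cauchy–Schwarz, $(u\cdot x)^2\le k\,(u^TVu)(x^TMx)$ for $x\in X$ and $u\in\mathbb R^n$. Hence
$$
\int|u\cdot x|^pd\nu\le(k\,u^TVu)^{p/2-1}\int\omega(x)(u\cdot x)^2d\nu=k^{p/2-1}(u^TVu)^{p/2}.
$$

Finally, $\int\omega\,d\nu\le1$ by Jensen's inequality. Since $q\ge2$, the triangle inequality in $\ell_{q/2}$ gives
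$$\|(V_{ii})_i\|_{q/2}\le\int\omega(x)\|x\|_q^2\,d\nu\le1.$$
Thus $V$ is admissible. ∎

### A2. Existence of the frames

Fix $m=m_j\le2n$, and choose all values $\phi_{j\ell}(i)$ independently and uniformly in $[m]$. The case $s=0$ of (13) is trivial. For $1\le s\le m/\tau$, it suffices to consider sets $T_\ell$ of size exactly $s$. There are at most $(2n)^{Ds}$ such tuples.

For a fixed tuple, the units satisfy all $D$ conditions independently, each with probability $(s/m)^D\le\tau^{-D}\le n^{-2}$. The probability that at least $(D+1)s$ units do so is at most
$$n^{(D+1)s}\,n^{-2(D+1)s}=n^{-(D+1)s}.$$
The total failure probability is at most $\sum_{s\ge1}(2^D/n)^s$, which is less than $1$ for $n>2^{D+1}$. Hence maps satisfying (13) exist. ∎

### A3. Construction of the pilots

Let $Q$ be a power of two with $n^{1/d}\le Q\le2n^{1/d}$. For large $n$ we have $Q\ge2d$, so we can fix distinct points $y_1,\dots,y_{2d}\in\mathbb F_Q$. Give the units distinct polynomials $u_i$ over $\mathbb F_Q$ of degree less than $d$, and put
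$$
G_i=\{(k,u_i(y_k)):1\le k\le2d\}\subseteq[2d]\times\mathbb F_Q .
$$
Each $G_i$ has $2d$ elements, and any two of these sets share fewer than $d$ elements. For each of the $K=2dQ$ pairs $\alpha$, let $E_\alpha=\{i:\alpha\in G_i\}$. Then $\psi(i)=\sum_{\alpha\in G_i}\epsilon_\alpha$, which gives (14).

The sunflower lemma [21] states that any family of more than $k!\,(s-1)^k$ distinct $k$-element sets contains $s$ sets whose pairwise intersections all coincide. If $|S|\ge\kappa$, the family $\{G_i:i\in S\}$ therefore contains $s=\lceil\log^2n\rceil$ sets with a common pairwise intersection $Y$, and $|Y|<d$.

Condition on the signs in $Y$. Each of the $s$ disjoint sets $G_i\setminus Y$ has more than $|Y|$ elements, and its size has the same parity as $|Y|$. Some choice of its signs therefore cancels the sum over $Y$. Thus the $s$ events $\psi(i)=0$ are conditionally independent, and each has probability at least $2^{-2d}$. The probability that none occurs is at most $\exp(-4^{-d}s)$, which proves (15). ∎
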